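# Fisher's sex ratio principle in age structured haploid populations: convergence for three strategies and uninvadable biased cycles for four

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the haploid sex ratio model of Argasinski and Broom with age specific vital rates. Mating is random, sons and daughters are equally costly, and finitely many unconditional strategies in $(0,1)$ lie on both sides of $1/2$. For at most three strategies we prove that the primary sex ratio converges to $1/2$ from every positive initial state. This holds in discrete and continuous time, even with fluctuating rates, under uniform bounds on survival and female fertility and a continuity condition. For four or more strategies the conclusion fails in discrete time. Given any such strategies, we construct constant life tables for which the Leslie model with truncated logistic recruitment has a locally stable cycle with a biased sex ratio at birth. This cycle eliminates every other rare strategy, including $1/2$. With suitable strategies, its sex ratio is arbitrarily close to any prescribed number in $(0,1)$. The constructed life tables are extreme, and the continuous time model with four or more strategies is not settled here.

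## 1 Introduction

Fisher (1930) argued that parents who produce the rarer sex gain an advantage, so that selection drives the sex ratio at birth to $1/2$. He also argued that mortality after the end of parental care does not affect the outcome. The argument contains a static claim, that the even sex ratio is the one which mutants cannot invade, and a dynamic claim, that a population will reach it.

Argasinski and Broom (2021) developed a replicator dynamics for age structured populations in which both claims can be examined. They simulated three competing strategies under sex specific mortality. The primary sex ratio approached $1/2$, although the fertility payoffs that represent Fisher's mechanism did not become equal. They left the explanation for future work.

We prove the convergence that they observed, and show that it depends on the number of strategies. With four, age structure can support a stable population that is both biased and uninvadable.

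### 1.1 The classical approach to sex ratio evolution

The invasion argument was formalized by Shaw and Mohler (1953). Leigh (1970) and Charnov (1982) treat differential mortality and overlapping generations in populations with a stable age distribution. For diploids with discrete generations, Eshel and Feldman (1982) and Karlin and Lessard (1986) showed that successful mutations move the population towards the even sex ratio.

The familiar exceptions add a further ingredient. Hamilton (1967) considered local mating and sex linked drive. The work closest to our negative result is that of Werren and Charnov (1978), Seger (1983) and Werren and Taylor (1984). There, overlapping generations and uneven demography favour mothers who adjust their broods to the season or to the state of the population. The strategies considered below are unconditional: a mother produces the same proportion of sons at every age and time.

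For unconditional strategies, Argasinski (2012, 2013) analysed the model below without age structure. We know of no earlier global convergence theorem for its age structured form. Nor do we know of an earlier uninvadable biased population under its assumptions.

### 1.2 The age structured sex ratio model

There are $w$ strategies, and throughout we assume
$$0<P_1<\dots<P_w<1,\qquad P_1<\tfrac12<P_w .$$
A female carrying strategy $j$ produces a fraction $P_j$ of sons. Each offspring inherits the gene of either parent with probability $1/2$.

Let $x_j^i$ and $y_j^i$ be the numbers of female and male carriers in age class $i=0,\dots,m$. Write $x^i,y^i$ for their sums over $j$ and $n$ for the population size. Females have fertility $k^i$, males have mating weight $\mu^i$, and the survival probabilities are $s_f^i,s_m^i$. Newborns of both sexes are recruited with probability $g$. None of these coefficients depends on the strategy.

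The number of recruits and the strategic compositions of their mothers and fathers are
$$R=g\sum_i k^ix^i,\qquad u_j=\frac{\sum_i k^ix_j^i}{\sum_i k^ix^i},\qquad v_j=\frac{\sum_i\mu^iy_j^i}{\sum_i\mu^iy^i}.$$
The primary sex ratio is $\bar P=\bar P(u)=\sum_jP_ju_j$. The maternal genes passed to daughters and to sons have compositions
$$(Fu)_j=\frac{(1-P_j)u_j}{1-\bar P(u)},\qquad (Mu)_j=\frac{P_ju_j}{\bar P(u)} .$$
The model is
$$
\begin{aligned}
\mathsf Dx_j^0&=R(1-\bar P)\,\tfrac12(Fu+v)_j, &\qquad \mathsf Dx_j^i&=s_f^{i-1}x_j^{i-1},\\
\mathsf Dy_j^0&=R\bar P\,\tfrac12(Mu+v)_j, & \mathsf Dy_j^i&=s_m^{i-1}y_j^{i-1}\qquad(1\le i\le m).
\end{aligned}\tag{1}
$$
There are no recruits if $R=0$ or if no male is active.

In discrete time $\mathsf Dz=z(t+1)$, which gives a Leslie model. In continuous time $\mathsf Dz=\dot z+z$. The sex ratio system of Argasinski and Broom is the continuous time version written in frequencies. It has $g=1-n/K$, with $k^i$ and $\mu^i$ constant on the active ages and zero elsewhere.

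Let $\Delta$ be the open simplex of compositions, and put
$$e(u)=\bar P(u)-\tfrac12,\qquad E=\{u\in\Delta:e(u)=0\}.$$
We call the points of $E$ *Fisher states*. The main symbols are collected in Table 1.

## 2 The paper structure

Section 3.1 gives the convergence results. Section 3.2 states the counterexamples, and Section 3.3 reduces them to two propositions about pedigrees. The proofs are in Appendices A–G.

## 3 Results

### 3.1 Convergence to the even sex ratio

Without age structure the number of strategies plays no role.

**Proposition 1.** *Let time be discrete, $m=0$ and $gk^0,\mu^0>0$. For every $w$ and every positive initial state, $\bar P(t)\to1/2$.*

The proof is in Appendix A. With age structure, we allow the coefficients to depend on time and on the population state, subject to the following condition along the solution.

**Condition (D).** There are $\delta\in(0,1)$ and an age $c<m$ such that, at all times,
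$$\delta\le s_f^i,s_m^i\le1\quad(i<m),\qquad 0\le gk^i\le1/\delta,\qquad gk^c,\,gk^{c+1}\ge\delta .$$
The mating weights are nonnegative and normalized by $\max_i\mu^i=1$. In continuous time, $s_f^i,s_m^i,gk^i,\mu^i$ are uniformly continuous functions of $t$.

**Theorem 1.** *Let $w\le3$, in discrete or continuous time. For every solution of (1) with positive initial state that satisfies (D), the composition $u(t)$ converges and $\bar P(t)\to1/2$.*

The population size and age distribution need not converge. The proof (Appendix B) assigns an interval to each class, using the roots of $\sum_jf_j/(P_j-z)=\text{const}$, where $f$ is the composition of the class. For the mothers this interval has length $|\bar P-1/2|$. Reproduction and ageing can only shrink the convex hull of these intervals.

Theorem 1 covers the simulation of Argasinski and Broom, whose strategies were $0.05$, $0.55$ and $0.95$. Indeed, suppose that all survival probabilities are at most $s^*<1$, all fertilities are at most $k$, and $n(0)<K$. Then $\dot n\le n(kg-1+s^*)$, so $g\ge\min\{g(0),(1-s^*)/k\}>0$. Also $\dot n$ is bounded, so (D) holds.

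Unequal fertility payoffs are compatible with this conclusion. At a rest point with $\bar P=1/2$, females have composition $u$ and males have composition $Mu$. The sex ratio at birth among carriers of strategy $j$ is therefore $2P_j/(1+2P_j)$. When mortality depends on sex, these groups generally differ in mean survival. Since their growth rates agree, they must then also differ in mean fertility.

### 3.2 Stable and uninvadable biased sex ratios

We now take discrete time, constant life tables and logistic recruitment
$$g=\max\{1-n/K,\,0\}.\tag{2}$$
A periodic orbit on which all $w$ strategies are present is *stable* if its period map is smooth near the orbit and all its multipliers have modulus below one. It is *uninvadable* if it remains stable when any finite set of further strategies from $[0,1]$ is added to (1). Sufficiently rare mutants then disappear exponentially fast. The *sex ratio of the orbit* is the proportion of males among all recruits in one period.

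For $\xi\in E$ let $\operatorname{Var}\xi=\sum_j\xi_j(P_j-\frac12)^2$, and put
$$\Gamma=\sup_E\operatorname{Var}-\inf_E\operatorname{Var}.$$
For $w\ge3$ we have $\Gamma>0$, because the vectors $(1)_j,(P_j)_j,(P_j^2)_j$ are independent.

**Theorem 2.** *Take any $w\ge4$ strategies, any $r$ with $|r-1/2|<\Gamma$ and any $\varepsilon>0$. There are a number of age classes, constants $k^i,\mu^i\ge0$ and age independent survival probabilities $s_f,s_m\in(0,1)$ for which the discrete time system (1), (2) has a stable, uninvadable periodic orbit with sex ratio within $\varepsilon$ of $r$.*

For example, adding the strategy $0.45$ to the three used by Argasinski and Broom gives $\Gamma=0.2$. The attainable sex ratios are then dense in $(0.3,0.7)$. If the strategies may also be chosen, there is no restriction on $r$.

**Theorem 3.** *For every $r\in(0,1)$ there is a finite set of strategies, not containing $1/2$, for which the conclusion of Theorem 2 holds for every $\varepsilon>0$.*

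These orbits have times without recruitment, so they do not satisfy (D). However, stability survives a small perturbation that makes all rates positive.

**Corollary.** *In discrete time, Theorem 1 is false for every set of $w\ge4$ strategies. It fails on an open set of positive initial states, with constant positive life tables and $g=\max\{1-n/K,\delta'\}$ for some $\delta'>0$.*

### 3.3 From pedigrees to life tables

Suppose that successive generations of a male line are all mated to females of composition $u''$. By (1), the composition of the line tends to $Mu''$. Mating these males to females of composition $u'$ produces daughters of composition
$$u'\star u''=\tfrac12(Fu'+Mu'').$$
A *pedigree map* $\Phi:\Delta\to\Delta$ is a finite expression built from the identity by convex combinations and the operation $\star$. Substituting one expression into another shows that pedigree maps are closed under composition.

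A pedigree map multiplies the frequency of a rare strategy $p\in[0,1]$ by a factor $\Lambda_\Phi(u,p)$. This factor equals $1$ for the identity, is affine under convex combinations, and satisfies
$$\Lambda_{\Phi\star\Psi}(u,p)=\frac{(1-p)\Lambda_\Phi(u,p)}{2(1-\bar P(\Phi u))}+\frac{p\,\Lambda_\Psi(u,p)}{2\bar P(\Psi u)} .\tag{3}$$
By induction, $\Lambda_\Phi$ is a polynomial in $p$, positive on $[0,1]$, with coefficients smooth in $u$. It is identically $1$ for $u\in E$, and
$$(\Phi u)_j=u_j\Lambda_\Phi(u,P_j),\qquad \Lambda_{\Psi\circ\Phi}(u,p)=\Lambda_\Psi(\Phi u,p)\,\Lambda_\Phi(u,p).\tag{4}$$

Let $\mathcal A$ be the smallest convex set that contains $E$ and is closed under $\star$.

**Proposition 2.** *Let $w\ge4$, $u',u''\in\mathcal A$ and $u^\dagger=u'\star u''\notin E$. There is a pedigree map of the form $\Phi=\Phi'\star\Phi''$ such that $\Phi u^\dagger=u^\dagger$, the derivative $D\Phi(u^\dagger)$ has spectral radius below one, and*
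$$\Lambda_\Phi(u^\dagger,p)<1\qquad\text{for all }p\in[0,1]\setminus\{P_1,\dots,P_w\}.$$

The proof occupies Appendices C–E. The assumption $w\ge4$ enters through $\dim E=w-2\ge2$. This prevents the two partial derivatives of $\star$ from preserving a common proper cone, and so allows pedigrees to amplify deviations in every direction.

**Proposition 3.** *For $\Phi$ and $u^\dagger$ as in Proposition 2, the conclusion of Theorem 2 holds with $r=\bar P(u^\dagger)$.*

In Appendix F we use density dependence to confine recruitment to times whose differences are all distinct. The age of a parent then determines which cohort it helps to produce, so a constant life table can encode the pedigree. Appendix G deduces Theorems 2 and 3 and the Corollary.

## 4 Discussion

Under (D), no pattern of sex specific mortality or demographic fluctuation prevents three strategies from reaching the even sex ratio. This explains the numerical result of Argasinski and Broom. It also shows that simulations with two or three strategies cannot test the general principle.

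With four strategies, both claims in the Introduction fail in discrete time. An open set of populations never approaches the even sex ratio, and a biased population can resist every rare unconditional mutant. The Fisher states still exist, and rare mutants are neutral there. They are no longer the only possible end points of selection.

Theorems 2 and 3 are existence results. They use many age classes, very uneven fertilities and large overshoots of the carrying capacity, and the stability is local. They show that random mating, fair inheritance and equal costs do not imply Fisher's conclusion without a further demographic assumption. They do not show that such biases are common in nature. Whether biased attractors occur for moderate life tables, or in the continuous time system with constant life tables, remains open.

## Appendix A: Populations without age structure

We adapt the entropy inequality for the EM algorithm (Csiszár and Tusnády 1984; Vardi et al. 1985). Fix $\xi\in E$ and put $\phi_j=u_j/\xi_j$ and $\psi_j=v_j/(2P_j\xi_j)$. For $m=0$, one step of (1) gives
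$$\phi_j'=(1-P_j)\frac{\phi_j}{2(1-\bar P)}+P_j\psi_j,\qquad \psi_j'=\frac12\,\frac{\phi_j}{2\bar P}+\frac12\psi_j .$$
By concavity of the logarithm, $\sum_j\xi_j(\log\phi_j+2P_j\log\psi_j)$ increases by at least
$$-\tfrac12\log\big(4\bar P(1-\bar P)\big)\ge0 .$$
The sum is bounded above, so $\bar P\to1/2$. This proves Proposition 1. ∎

The same concavity gives an inequality needed later:
$$\sum_j\xi_j\log\frac{(u\star u)_j}{u_j}\ge-\tfrac12\log\big(4\bar P(1-\bar P)\big).\tag{5}$$

## Appendix B: Proof of Theorem 1

We take $w=3$ until the last step, and put $p_0=\min\{P_1,1-P_w\}$. The letters $C$ and $\eta$ denote positive constants that do not depend on time.

**1) Coordinates.** We describe a composition by points that interlace its atoms, as in the Markov–Krein correspondence (Kerov 1998). For $f\in\Delta$ let
$$S_f(z)=\sum_j\frac{f_j}{P_j-z},\qquad \sigma=\sum_jP_j-\tfrac12 .$$
Between consecutive poles, $S_f$ increases from $-\infty$ to $\infty$ with derivative at least one. For a real *level* $\gamma$, define
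$$a(f,\gamma)\in I_a=(P_1,P_2),\qquad b(f,\gamma)\in I_b=(\sigma-P_3,\sigma-P_2)$$
by $S_f(a)=S_f(\sigma-b)=\gamma$. Let $J(f,\gamma)$ be the closed interval with endpoints $a$ and $b$.

For a given $\theta$ put
$$G_a(f,\gamma)=S_f(\theta)-\gamma\quad(\theta\in I_a),\qquad G_b(f,\gamma)=\gamma-S_f(\sigma-\theta)\quad(\theta\in I_b).$$
These functions are affine in $(f,\gamma)$ and have the signs of $\theta-a$ and $\theta-b$. For $|\gamma|\le2$,
$$|\theta-a|\le|G_a|\le C|\theta-a|,\tag{6}$$
and likewise for $b$. Here $C$ is uniform for $\theta$ in a compact subinterval. For the upper bound, use the bound on $S_f'$ when $a$ is near $\theta$, and the bound on $G_a$ otherwise.

**Lemma 1.** *Let $u\in\Delta$ and $J=J(u,0)$. Let $(f,\gamma)$ be $(Mu,2)$ or $(Fu,-2)$. Then*
$$b(u,0)-a(u,0)=e(u),\qquad J(f,\gamma)\subset J .$$
*Let $G$ be either of $G_a,G_b$ that is defined, and put $\kappa=p_0^2/2$. If $\theta\ge\max J$, then $G(f,\gamma)\ge\kappa(\theta-\min J)$. If $\theta\le\min J$, then $-G(f,\gamma)\ge\kappa(\max J-\theta)$.*

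*Proof.* Write $a,b$ for the coordinates of $(u,0)$, and $a',b',J'$ for those of $(f,\gamma)$. Clearing denominators shows that the two zeros of $S_u$ have sum $\sum_jP_j-\bar P=\sigma-e$. Hence $b-a=e$.

Similarly, the three roots of $S_f=\gamma$ have sum $\sum_jP_j-1/\gamma$. If $\gamma=2$, the third root $z_*$ lies below $P_1$, and we put $z_0=0$. If $\gamma=-2$, it lies above $P_3$, and we put $z_0=1$. In both cases
$$b'-a'=z_*-z_0 .$$
Direct calculation gives
$$\bar P\,(S_{Mu}(z)-2)=zS_u(z)-2e,\qquad (1-\bar P)(S_{Fu}(z)+2)=(1-z)S_u(z)-2e .\tag{7}$$
Thus $S_f-\gamma$ has the sign of $-e$ at each of $a$, $\sigma-b$ and $z_0$. If $e>0$, the three roots lie to the right of these points, which gives $a<a'<b'<b$. If $e<0$ the inequalities are reversed, and if $e=0$ the four numbers coincide. So $J'\subset J$, with the same orientation.

By (7), $|S_f(z_0)-\gamma|\ge2|e|$. Also $S_f'\le4/p_0^2$ within distance $p_0/2$ of $z_0$. Hence $|J'|=|z_*-z_0|\ge\kappa|J|$.

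Let $\theta\ge\max J$. If $G$ belongs to the upper endpoint of $J$, then (6) and (7) give
$$G(f,\gamma)\ge p_0\,G(u,0)+2|J|\ge p_0(\theta-\min J).$$
If it belongs to the lower endpoint, then
$$G(f,\gamma)\ge\theta-\min J'\ge\theta-\max J+\kappa|J|\ge\kappa(\theta-\min J).$$
The case $\theta\le\min J$ is the same with the signs reversed. ∎

**2) A maximum principle.** Give each female class the level $0$ and each male class the level $2$. Let $[\underline\theta(t),\overline\theta(t)]$ be the convex hull of the intervals $J$ of all classes.

For fixed $\theta$, the set $U=\{(f,\gamma):\max J(f,\gamma)\le\theta\}$ is convex. Suppose that all classes lie in $U$. Then so do $(u,0)$ and $(v,2)$. By Lemma 1, so do the newborn females and males, which are
$$\tfrac12\big((Fu,-2)+(v,2)\big)\qquad\text{and}\qquad\tfrac12\big((Mu,2)+(v,2)\big).$$
Hence the right side of (1) preserves the convex cone of positive states whose classes all lie in $U$. In discrete time this proves that the cone is invariant.

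In continuous time, regard the coefficients as given functions of $t$. Then $e^t(x,y)$ solves a locally Lipschitz equation with this same right side. Its Picard iterates stay in the cone, so the cone is again invariant. The same argument applies to lower bounds. Therefore $\overline\theta$ decreases to a limit $\overline\theta_\infty$, and $\underline\theta$ increases to a limit $\underline\theta_\infty$.

**3) Demographic estimates.** These are of the type used in the weak ergodic theorem of demography (Lopez 1961). In discrete time, $\int_T^{T+1}h$ means $h(T)$.

Suppose that nonnegative functions $z_f^i,z_m^i$ obey the ageing equations of (1) for $t\ge T$, and that
$$\mathsf Dz_f^0,\ \mathsf Dz_m^0\ \ge\ \kappa'\Big(g\sum_ik^iz_f^i+h\Big),\qquad h\ge0,\quad\kappa'>0 .\tag{8}$$
By (D), $\mathsf Dz\ge\mathcal Lz+\kappa'h\mathbf e$. Here $\mathbf e$ is the unit vector of the newborn female class, and $\mathcal L$ is a constant nonnegative matrix. The graph of $\mathcal L$ has loops of lengths $c+1$ and $c+2$ through that class, and paths from it to every class.

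Consequently $\mathcal L^q\mathbf e>0$ for all large $q$, and $e^{t(\mathcal L-I)}\mathbf e>0$ for $t>0$. For each sufficiently large integer $L$, variation of constants gives
$$z_f^i(T+L),\ z_m^i(T+L)\ \ge\ \eta\Big(z_f^0(T)+\int_T^{T+1}h\Big)\qquad\text{for all }i.\tag{9}$$
In particular this applies to the class sizes $x^i,y^i$, with $h=0$.

We claim that, for fixed $L$ and all large $T$,
$$R(t)\ge\eta\max\{n(t),\,n(T+L)\}\qquad(T\le t\le T+1).\tag{10}$$
The growth of $n$ is bounded, since $\mathsf Dn\le(1+1/\delta)n$. Also $R\ge\delta x^c$. It therefore suffices to show that $x^c(t+L)\ge\eta n(t)$ for large $t$.

In discrete time, $n(t)\le C\sum_{i=0}^mx^0(t-i)$. We apply (9) with the lags $L,\dots,L+m$.

In continuous time, $\tilde x=e^tx$ and $\tilde y=e^ty$ are nondecreasing. Comparison with $e^{\mathcal L}$ gives $\tilde x^0(t+1)\ge(1+\eta)\tilde x^0(t)$, so $\int_0^t\tilde x^0\le C\tilde x^0(t)$. The birth equations give $\tilde y^0\le C\tilde x^0$. Integrating the ageing equations successively now gives $n\le Cx^0$, and (9) proves the claim.

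**4) Convergence.** Since $P_1<1/2<P_3$, the interval $I_a\cap I_b=(\iota_-,\iota_+)$ is nonempty. Thus $\overline\theta_\infty>\iota_-$ or $\underline\theta_\infty<\iota_+$. We treat the first case. The second is the same with the inequalities reversed.

Call the coordinate $a$ *active* if $\overline\theta_\infty\in I_a$, and likewise for $b$. An inactive coordinate is always below $\overline\theta_\infty$. Hence $\overline\theta(t)$ is always attained by an active coordinate.

Take $T$ large and put $\theta=\overline\theta(T)$. Then $\theta$ lies in a fixed compact subinterval of the range of each active coordinate. For the function $G$ of such a coordinate, let $z_f^i$ and $z_m^i$ be the size of the class multiplied by its value of $G$. These quantities are linear in the numbers of carriers, so they obey the ageing equations. They are nonnegative for $t\ge T$.

Put $h=R\,(\theta-\min J(u,0))$. Lemma 1 and $G(v,2)\ge0$ give
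$$\mathsf Dz_f^0,\ \mathsf Dz_m^0\ge\tfrac12p_0\kappa h .$$
By (6), $g\sum_ik^iz_f^i=R\,G(u,0)\le Ch$. Hence (8) holds. Applying (9), (10) and (6) to each active coordinate yields
$$\overline\theta(T)-\overline\theta(T+L)\ge\eta\int_T^{T+1}\big(\overline\theta(T)-\min J(u(t),0)\big)\,dt .\tag{11}$$
The left side tends to zero. So $a(u,0)$ and $b(u,0)$ tend to $\overline\theta_\infty$ in mean over $[T,T+1]$.

Taking residues of $S_u$ gives
$$u_j=\frac{(a-P_j)(\sigma-b-P_j)}{\prod_{i\ne j}(P_i-P_j)} .$$
Hence $u$ converges in the same sense, to a point with $e=0$. In discrete time this is the assertion. In continuous time the ratios $x_j^i/n$ are Lipschitz, so $u$ is uniformly continuous by (D) and (10). Pointwise convergence follows.

**5) Two strategies.** Define $a$ as before and put $b\equiv\sigma\in I_a$. The root sums in Lemma 1 give the same formulae for $b-a$ and $b'-a'$, so the lemma holds for $G_a$. Steps 2 and 3 are unchanged. If $\overline\theta_\infty>\sigma$, then $\overline\theta$ is attained by $a$, and (11) holds with integrand at least $\overline\theta_\infty-\sigma$. This is impossible. In the same way $\underline\theta_\infty=\sigma$. Thus $e=\sigma-a(u,0)\to0$, and $u$ converges. ∎

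## Appendix C: The states reached by pedigrees

From now on $w\ge4$. Let $V=\{h\in\mathbb R^w:\sum_jh_j=0\}$ and $\ell(h)=\sum_jP_jh_j$. Then $\ker\ell\subset V$ is the tangent space of $E$.

Fix $\xi\in E$ and write $\langle\omega\rangle=\sum_j\xi_j\omega(P_j)$. Let $\mathcal P$ be the space of polynomials $\omega(p)$ with $\langle\omega\rangle=0$. It maps onto $V$ by $\omega\mapsto\hat\omega=(\xi_j\omega(P_j))_j$.

The partial derivatives of $\star$ at $(\xi,\xi)$ are
$$(Ah)_j=(1-P_j)\big(h_j+2\xi_j\ell(h)\big),\qquad (Bh)_j=P_j\big(h_j-2\xi_j\ell(h)\big).$$
They are induced by the following maps of $\mathcal P$, for which we use the same letters:
$$A\omega=(1-p)\big(\omega+2\langle p\omega\rangle\big),\qquad B\omega=p\big(\omega-2\langle p\omega\rangle\big).$$
Put $\omega_0=2-4p$ and $\omega_i=B^i\omega_0$. Then $\omega_i$ has degree $i+1$, so these polynomials span $\mathcal P$. Moreover,
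$$(A+B)\omega=\omega+\langle p\omega\rangle\omega_0,\qquad\langle p\omega_0\rangle=-4\operatorname{Var}\xi\in(-1,0).\tag{12}$$
On $V$, the powers of $A+B$ therefore converge to the projection $\pi$ onto $\ker\ell$ along $\hat\omega_0$.

**Lemma 2.** *The functionals $\ell B^i$ span $V^*$. The only closed convex cones in $V$ invariant under both $A$ and $B$ are $\{0\}$ and $V$.*

*Proof.* On $\ker\ell$, the map $B$ is multiplication by the distinct numbers $P_j$. A nonzero $B$-invariant subspace of $\ker\ell$ would therefore contain a coordinate vector, which is not in $V$. Applying this to $\bigcap_i\ker\ell B^i$ proves the first claim.

It also shows that a nonzero subspace invariant under $A$ and $B$ contains some $h$ with $\ell(h)\ne0$. By (12), such a subspace contains $\hat\omega_0$, hence every $\hat\omega_i$. So it equals $V$.

The rest follows the usual proof that a Perron root is simple. Suppose that $\mathcal K\ne\{0\},V$ is an invariant closed convex cone. The subspaces $\mathcal K\cap(-\mathcal K)$ and $\mathcal K-\mathcal K$ are invariant, so $\mathcal K$ is pointed and spans $V$. Since $\pi\mathcal K\subset\mathcal K$, the pointed cone $\mathcal K\cap\ker\ell$ is nonzero.

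Because $\dim\ker\ell\ge2$, this cone has a nonzero boundary point $z$ in $\ker\ell$. Then $z\in\partial\mathcal K$. Choose a functional $\varphi\ne0$ that is nonnegative on $\mathcal K$ and vanishes at $z$. Expanding $z=(A+B)^qz$ shows that $\varphi$ vanishes on the image of $z$ under every product of $A$'s and $B$'s. These images span a nonzero proper invariant subspace, a contradiction. ∎

We will apply this to tangent cones. Let $\mathcal Z$ be a closed convex set with more than one point, and let $z\in\mathcal Z$. If the closure of $\mathbb R_+(\mathcal Z-z)$ is invariant under $A$ and $B$, then it equals $V$. So $z$ is an interior point of $\mathcal Z$.

**Lemma 3.** *Let $u\in\Delta\setminus E$. The set $\mathcal R(u)$ of images of $u$ under pedigree maps contains a neighbourhood of $E$. In particular it contains $\mathcal A$.*

*Proof.* Both $\mathcal R(u)$ and its closure $\mathcal Z$ are convex and closed under $\star$. By (5), the iterates of $u\mapsto u\star u$ stay in a compact subset of $\Delta$ and have $e\to0$. Hence $\mathcal Z$ meets $E$.

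Let $\xi\in\mathcal Z\cap E$ and $\xi+h\in\mathcal Z$. Differentiating $(\xi+th)\star\xi$ and $\xi\star(\xi+th)$ at $t=0$ shows that the tangent cone at $\xi$ is invariant. Thus $\xi$ is interior to $\mathcal Z$. Since $E$ is connected, all of $E$ is interior to $\mathcal Z$. A finite dimensional convex set has the same interior as its closure, which finishes the proof. ∎

## Appendix D: Pedigree maps near a Fisher state

Since $\Lambda_\Phi=1$ on $E$, we may write
$$\Lambda_\Phi(u,p)=1+e(u)\,\omega_\Phi(u,p),\qquad \Phi u=u+e(u)W_\Phi(u),$$
where $\omega_\Phi$ is smooth and $W_\Phi(u)=(u_j\omega_\Phi(u,P_j))_j\in V$. Fix $\xi\in E$ and define
$$\operatorname{jet}\Phi=\big(\omega_\Phi(\xi,\cdot),\,DW_\Phi(\xi)\big)\in\mathcal B:=\mathcal P\times\operatorname{End}V .$$
We give $\mathcal P$ the norm of $C^2[0,1]$. Jets are affine under convex combinations, and the identity has jet zero.

**Lemma 4.** *The jets of pedigree maps are dense in $\mathcal B$.*

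*Proof.* Write $\operatorname{jet}\Phi=(\omega_\Phi,H_\Phi)$. Put $L_\Phi=D\Phi(\xi)=I+\hat\omega_\Phi\otimes\ell$ and $\rho_\Phi=1+\ell(\hat\omega_\Phi)$. We have
$$W_{\Psi\circ\Phi}(u)=W_\Phi(u)+\big(1+\ell(W_\Phi(u))\big)W_\Psi(\Phi u).$$
Differentiating this, and using (4), gives
$$\operatorname{jet}(\Psi\circ\Phi)=\big(\omega_\Phi+\rho_\Phi\omega_\Psi,\ L_\Psi H_\Phi+\rho_\Phi H_\Psi L_\Phi\big).\tag{13}$$
Expanding (3) to first order in $e$ gives, at every Fisher state,
$$\omega_{\Phi\star\Psi}=\omega_0+A\omega_\Phi+B\omega_\Psi .\tag{14}$$

**1) Every $h\in V$ equals $\hat\omega_\Theta$ for some pedigree map $\Theta$.** Let $\mathcal Z$ be the closure of the convex set of all $L_\Theta\hat\omega_0$. Then $A\mathcal Z+B\mathcal Z\subset\mathcal Z$. The set $\mathcal Z$ contains $\hat\omega_0$, and hence also $\pi\hat\omega_0=0$.

For $z\in\mathcal Z\cap\ker\ell$ and $z'\in\mathcal Z$ we have $z+A(z'-z)=Az'+Bz\in\mathcal Z$, and similarly for $B$. The tangent cone at $z$ is thus invariant, so $z$ is interior to $\mathcal Z$. By connectedness, $\ker\ell\subset\mathcal Z$.

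The recession cone of $\mathcal Z$ is therefore nonzero. It is also invariant, so Lemma 2 gives $\mathcal Z=V$. A dense convex subset of $V$ is all of $V$. Since $L_\Theta\hat\omega_0=\hat\omega_0+\ell(\hat\omega_0)\hat\omega_\Theta$ and $\ell(\hat\omega_0)\ne0$, the claim follows.

**2) Three operations.** Let $\mathcal B_0=\{(\omega,H):\hat\omega=0\}$. Let $\mathcal J$ be the closure in $\mathcal B_0$ of the set of jets lying in $\mathcal B_0$. By (13), these jets add under composition. Hence $\mathcal J$ is a closed convex cone.

Suppose that $z\in\mathcal B_0$ and that, for some fixed $z_0$, the element $z_0+qz$ is a jet for every integer $q\ge1$. Then $z\in\mathcal J$. To see this, use Step 1 to choose $\Theta$ with $z_0+\operatorname{jet}\Theta\in\mathcal B_0$. Then $\frac12(z_0+qz+\operatorname{jet}\Theta)\in\mathcal J$. Multiply by $2/q$ and let $q\to\infty$.

Apply this observation to $\Theta\circ\Phi^q$, $\Phi^q\circ\Theta$ and $\mathrm{id}\star\Phi^q$, where $\operatorname{jet}\Phi=(\omega,H)\in\mathcal B_0$. The first two jets are given by (13). Since $W_{\Phi^q}(\xi)=0$, the third is $\operatorname{jet}(\mathrm{id}\star\mathrm{id})+q(p\omega,BH)$. By continuity, for every $h\in V$ the cone $\mathcal J$ is invariant under
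$$
\begin{aligned}
&\text{(i)} && (\omega,H)\mapsto\big(\omega,\ (I+h\otimes\ell)H\big),\\
&\text{(ii)} && (\omega,H)\mapsto(1+\ell(h))\,\big(\omega,\ H(I+h\otimes\ell)\big),\\
&\text{(iii)} && (\omega,H)\mapsto(p\omega,\ BH).
\end{aligned}
$$

**3) $\mathcal J$ is a linear space.** Let $(\omega,H)\in\mathcal J$. Apply (iii) $i$ times and then (i) with $th$. Dividing by $t$ and letting $t\to\infty$ gives $(0,(h\otimes\ell B^i)H)\in\mathcal J$. By Lemma 2, sums of such elements give $(0,NH)\in\mathcal J$ for every $N\in\operatorname{End}V$.

Taking $N=-I$ and adding $(\omega,H)$ gives $(\omega,0)\in\mathcal J$. Then (ii) with $\ell(h)=-2$ gives $(-\omega,0)\in\mathcal J$. Hence $\mathcal J=\mathcal J_1\times\mathcal J_2$ is a linear space, and $\mathcal J_2$ is a left ideal of $\operatorname{End}V$.

It follows that every linear combination of jets that lies in $\mathcal B_0$ belongs to $\mathcal J$. Indeed, by convexity such a combination equals $t(\operatorname{jet}\Phi-\operatorname{jet}\Psi)$ with $t>0$ and $\hat\omega_\Phi=\hat\omega_\Psi$. Averaging $\Phi$ and $\Psi$ with the same $\Theta$, where $\hat\omega_\Theta=-\hat\omega_\Phi$, makes it a multiple of a difference of two elements of $\mathcal J$.

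**4) $\mathcal J=\mathcal B_0$.** Let $\mathcal S$ be the linear span of the functions $\omega_\Phi$ on $E\times[0,1]$. By (14), it contains $\omega_0$ and is invariant under $A$ and $B$, applied at each Fisher state separately. So it contains every $\omega_i$. These span $\mathcal P$ at $\xi$, and Step 3 gives $\mathcal J_1=\{\omega:\hat\omega=0\}$.

Regard $\nu_i=\langle p\omega_i\rangle$ as a function on $E$. By induction,
$$\nu_i=-4\langle p^{i+2}\rangle+\text{a polynomial in moments of lower order}.$$
By (12), $\mathcal S$ contains $(\nu_i-\nu_i(\xi))\omega_0$. The corresponding combination of jets has the form $(0,H_i)$, so $H_i\in\mathcal J_2$. It satisfies
$$H_ih=d\nu_i(h)\,\hat\omega_0\qquad(h\in\ker\ell).$$

Let $Z$ be the common kernel of the elements of $\mathcal J_2$. If $h\in Z\cap\ker\ell$, induction gives $\sum_jh_jP_j^i=0$ for all $i\ge0$. Hence $h=0$.

Suppose that some $z\in Z$ has $\ell(z)\ne0$. Operation (ii) with $h\in\ker\ell$ then gives $\ell(z)Hh=0$ for all $H\in\mathcal J_2$. So $\ker\ell\subset Z$, which we have just excluded. Hence $Z=\{0\}$. A left ideal with trivial common kernel is all of $\operatorname{End}V$.

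**5) Density.** Given $z\in\mathcal B$, use Step 1 to choose $\Theta$ with $2z-\operatorname{jet}\Theta\in\mathcal B_0$. Approximate this element by a jet, and average the corresponding map with $\Theta$. ∎

## Appendix E: Proof of Proposition 2

Let $\Pi(p)=\prod_j(p-P_j)$. Choose $\beta>0$ with the following property: if $\|\chi+\Pi^2\|_{C^2}<2\beta$ and $\chi(P_j)=\chi'(P_j)=0$ for all $j$, then $\chi<0$ elsewhere on $[0,1]$. This is possible because $-\Pi^2$ has negative second derivative near each $P_j$, and is bounded away from zero on the rest of the interval.

For a pedigree map $\Psi$ put
$$\mathcal E_\Psi(u)=\big(W_\Psi(u),\ (\partial_p\omega_\Psi(u,P_j))_j\big)\in V\times\mathbb R^w .$$
Fix $\xi\in E$. Then $\mathcal E_\Psi(\xi)$ is the image of $\operatorname{jet}\Psi$ under a continuous linear map on $\mathcal B$. This map is onto by Hermite interpolation, and it vanishes at $(-\Pi^2,-I)$.

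By Lemma 4 we can therefore choose $\Psi_1,\dots,\Psi_{2w}$ such that, at $u=\xi$:

- the points $\mathcal E_{\Psi_i}(u)$ are the vertices of a simplex in $V\times\mathbb R^w$ with $0$ in its interior;
- $\|\omega_{\Psi_i}(u,\cdot)+\Pi^2\|_{C^2}<\beta$ and $\|DW_{\Psi_i}(u)+I\|<\frac12$ for all $i$.

These conditions are open in $u$. By Lemma 3 they hold at some $u^*\in\mathcal R(u^\dagger)$ with $e^*=e(u^*)>0$.

Choose a pedigree map $\Theta$ with $\Theta u^\dagger=u^*$. By Lemma 3 again, there are pedigree maps with $\Theta'u^*=u'$ and $\Theta''u^*=u''$. Then $(\Theta'\star\Theta'')\circ\Theta$ fixes $u^\dagger$. Let $\psi(p)$ be the logarithm of its factor $\Lambda(u^\dagger,p)$. By (4), $\psi(P_j)=0$ for all $j$.

For every large integer $q$, some convex combination $\Psi$ of the $\Psi_i$ satisfies
$$W_\Psi(u^*)=0,\qquad\partial_p\omega_\Psi(u^*,P_j)=-\frac{\psi'(P_j)}{qe^*}\quad\text{for all }j.$$
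Put
$$\Phi=(\Theta'\star\Theta'')\circ\Psi^q\circ\Theta .$$
This map has the required form and fixes $u^\dagger$. Moreover,
$$\|D\Psi(u^*)\|=\|I+e^*DW_\Psi(u^*)\|\le1-e^*/2,$$
so $D\Phi(u^\dagger)\to0$ as $q\to\infty$. Finally,
$$\log\Lambda_\Phi(u^\dagger,p)=\psi(p)+q\log\big(1+e^*\omega_\Psi(u^*,p)\big)\le qe^*\chi(p),$$
where $\chi=\omega_\Psi(u^*,\cdot)+\psi/(qe^*)$. Both $\chi$ and $\chi'$ vanish at each $P_j$, and $\|\chi+\Pi^2\|_{C^2}<2\beta$ for large $q$. Hence $\chi<0$ at all other points of $[0,1]$. ∎

## Appendix F: Derivation of the life tables

We prove Proposition 3. By rescaling numbers we may take $K=1$.

**1) A repeated round of matings.** List the occurrences of $\star$ in $\Phi$ in an order of evaluation. The two arguments $u',u''$ of each occurrence are convex combinations of the input and of the values of earlier occurrences. The last value is the output.

To each occurrence assign $q+1$ successive cohorts. The first $q$ have mothers of composition $u''$, and the last has mothers of composition $u'$. Each is fathered by the males of the preceding cohort, except the first. The first is fathered by the males of the $q$th cohort of the same occurrence in the previous round.

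The females of the last cohort represent the value of the occurrence. The input is represented by the output females of the previous round. Mothers are drawn from these cohorts with the constant weights prescribed by $\Phi$.

One round passes to the next its output, together with one male composition $v$ for each occurrence. Each occurrence acts by
$$v^{\rm new}=(1-2^{-q})Mu''+2^{-q}v,\qquad\text{value}=\tfrac12(Fu'+v^{\rm new}).$$
For every $q$, the round has the fixed point with input $u^\dagger$ and $v=Mu''$ at each occurrence. As $q\to\infty$, its Jacobian there tends to a matrix whose nonzero eigenvalues are those of $D\Phi(u^\dagger)$. Fix $q$ so large that the spectral radius is below one.

The frequencies of a rare strategy $p$ evolve from round to round by a nonnegative matrix $\mathsf N$. Divide it into blocks, with index 1 for the input and index 2 for the male variables. The block $\mathsf N_{22}$ is triangular with diagonal $2^{-q}$. Holding the input frequency at one and the male variables at their stationary values reproduces (3). Therefore
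$$\mathsf N_{11}+\mathsf N_{12}(I-\mathsf N_{22})^{-1}\mathsf N_{21}=\Lambda_\Phi(u^\dagger,p).$$

Suppose that the Perron root $\rho$ of $\mathsf N$ is at least one, with nonnegative eigenvector $(z_1,z_2)$. Then
$$z_2=(\rho I-\mathsf N_{22})^{-1}\mathsf N_{21}z_1\le(I-\mathsf N_{22})^{-1}\mathsf N_{21}z_1 .$$
So $z_1>0$ and $\rho\le\Lambda_\Phi(u^\dagger,p)$. Hence $\rho<1$ for every nonresident $p$.

**2) The timetable.** Let a round contain $N$ cohorts. Immediately before each, insert a *regulating cohort* with the same mothers and fathers. Regulating cohorts will not be parents.

Number all cohorts by $l\in\mathbb Z$, with odd numbers for the regulating ones, and put $Q=4N$. Choose the numbering so that cohort $Q$ is the first original cohort of a round. At the fixed point its mothers have composition $u^\dagger$.

Let $\alpha_{ll'}$ be the weight of cohort $l'$ among the mothers of cohort $l$. Let $\bar P_l$ be the sex ratio of cohort $l$ at the fixed point. Every parent cohort $l'$ of $l$ is even and satisfies $0<l-l'<Q$.

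Put $T=2^{Q+2}$ and $m=T-1$. Cohort $l$ is conceived at time $\tau_l$, where
$$\tau_l=2^l\quad(1\le l\le Q),\qquad\tau_{l+Q}=\tau_l+T .$$
At time $t>\tau_l$ it has age $t-\tau_l-1$. The differences $2^l-2^{l'}$, for $l\ne l'$ in $\{1,\dots,Q\}$, are distinct and nonzero modulo $T$. The gaps $d_l=\tau_{l+1}-\tau_l$ are at least 2, and $d_Q$ exceeds the other gaps in a period by more than 1.

**3) The periodic orbit.** Take $s_f=s$ and $s_m=s^2$, with $s$ small. Give cohort $l$ its fixed point compositions and the sex ratio $\bar P_l$. Let its number of newborn females be
$$X_l=\tfrac12s^{1-d_l}\quad(l\text{ odd}),\qquad X_l=s^{3/2-d_l}\quad(l\text{ even}).$$
For $\tau_l<t<\tau_{l+1}$, the surviving females of cohort $l$ alone make $n>1$. So there is no recruitment at these times. As $s\to0$, the population size $n_l^*$ at time $\tau_l$ tends to $0$ for odd $l$ and to $1/2$ for even $l$.

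For an age $i=\tau_l-\tau_{l'}-1$ with $0<l-l'<Q$, define
$$k^i=\frac{\alpha_{ll'}X_l}{(1-n_l^*)(1-\bar P_l)\,s^iX_{l'}} .$$
Put $\mu^i=1$ if $l'$ is the father cohort of $l$. All remaining fertilities and mating weights are zero.

Since the differences are distinct, these definitions are unambiguous, and exactly the intended parents are active at time $\tau_l$. The prescribed cohorts thus form an exact $T$-periodic solution of (1), (2). As $s\to0$, cohort $Q$ contains almost all the recruits of a period. The sex ratio of the orbit therefore tends to $\bar P(u^\dagger)$.

**4) Stability.** Near the orbit, recruitment occurs only at the times $\tau_l$, so the period map is smooth. Since $T=m+1$, its image lies in the subspace where the classes empty on the orbit are empty. It suffices to work in that subspace.

Describe each living cohort by its two compositions and by the ratios $\zeta_l,\zeta_l'$ of its female and male numbers to their values on the orbit. Let $f_l$ be the female composition. Then
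$$u_l=\frac{\sum_{l'}\alpha_{ll'}\zeta_{l'}f_{l'}}{\sum_{l'}\alpha_{ll'}\zeta_{l'}},\qquad \zeta_l=\frac{1-n_l}{1-n_l^*}Z_l,\qquad Z_l=\frac{1-\bar P(u_l)}{1-\bar P_l}\sum_{l'}\alpha_{ll'}\zeta_{l'} .$$
The formula for $\zeta_l'$ has $\bar P(u_l)/\bar P_l$ in place of the first factor of $Z_l$.

These equations depend on $s$ only through $n_l$ and its value $n_l^*$ on the orbit. Here $n_l$ is a linear form in the earlier $\zeta$'s and $\zeta'$'s. As $s\to0$, this form tends to $0$ for odd $l$ and to $\zeta_{l-1}/2$ for even $l$.

Consider the limiting equations. For even $l$, cohorts $l-1$ and $l$ have the same parents. Hence $\zeta_{l-1}=Z_l$ and
$$\zeta_l=(2-Z_l)Z_l .$$
This has zero derivative at $Z_l=1$. In the linearized equations, the female numbers of all new even cohorts are therefore unperturbed.

After one period, the compositions of the even cohorts obey the linearization of the round in Step 1, so their perturbations decay. All other perturbations are linear functions of finitely many recent perturbations of these variables, and decay too. The limiting Jacobian thus has spectral radius below one. Its size does not depend on $s$, so the same holds for all small $s>0$.

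**5) Uninvadability.** When further strategies are added, the Jacobian is block triangular. It has the resident block and one block for each mutant. In frequency coordinates, a mutant in the even cohorts obeys the linear recursion of Step 1 exactly, for every $s$, and the odd cohorts have no descendants. Hence every mutant block has spectral radius below one. ∎

## Appendix G: The attainable sex ratios

The values of $\bar P(u'\star u'')$ on $\mathcal A\times\mathcal A$ form an interval containing $1/2$. By Propositions 2 and 3, the conclusion of Theorem 2 holds for every $r\ne1/2$ in this interval. For $r=1/2$ we use a nearby value.

**Proof of Theorem 2.** For $\xi\in E$ we have $\bar P(M\xi)=\frac12+2\operatorname{Var}\xi$ and $\bar P(F\xi)=\frac12-2\operatorname{Var}\xi$. Hence, for $\xi',\xi''\in E$,
$$\bar P(\xi'\star\xi'')=\tfrac12+\operatorname{Var}\xi''-\operatorname{Var}\xi' .$$
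This takes every value in $(\frac12-\Gamma,\frac12+\Gamma)$. ∎

**Proof of Theorem 3.** Replacing each $P_j$ by $1-P_j$ exchanges the two arguments of $\star$. So we may assume $r\ge1/2$.

Choose $w\ge4$ and numbers $0=P_1<P_2=\frac12<P_3<\dots<P_w<1$ such that
$$P_w>r,\qquad 1-P_{j-1}<2(1-P_j)\quad(j\ge3).$$
We will perturb $P_1$ and $P_2$ at the end.

Let $\mathbf e_j$ be the vertices of the simplex. For $j\ge3$ put $\Xi_j(u)=\frac12(Fu+\mathbf e_j)$. On the edge joining $\mathbf e_{j-1}$ to $\mathbf e_j$, this map multiplies $u_{j-1}$ by at most $(1-P_{j-1})/(2(1-P_j))<1$. Thus $\Xi_j^q\mathbf e_{j-1}\to\mathbf e_j$. By continuity, some finite composition of the $\Xi_j$ takes $\mathbf e_2$ to a point with $\bar P>r$.

Now raise $P_1$ slightly above $0$ and lower $P_2$ slightly below $1/2$. For $j\ge3$ let $\xi^j$ be the composition with $\bar P=1/2$ supported on $\{1,j\}$. Let $\xi^2$ be the one supported on $\{2,3\}$. All these lie in the closure of $\mathcal A$, which is closed under $\star$.

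As the perturbation tends to zero, $\xi^2\to\mathbf e_2$ and $M\xi^j\to\mathbf e_j$ for $j\ge3$. So the maps $u\mapsto u\star\xi^j$ converge uniformly to $\Xi_j$. For a small perturbation, $\bar P(u'\star u'')$ therefore exceeds $r$ at some pair in the closure of $\mathcal A$, and hence at some pair in $\mathcal A$. ∎

**Proof of the Corollary.** Take an orbit from Theorem 2 whose sex ratio is not $1/2$. First replace the zero values of $k^i$ and $\mu^i$ by small positive numbers. Then $u$ and $v$ are smooth functions of the state near every point of the orbit. Next replace (2) by $\max\{1-n/K,\delta'\}$, with $\delta'$ small.

Each change is a $C^1$-small perturbation of the period map near the orbit. A stable periodic orbit with sex ratio different from $1/2$ therefore persists. Condition (D) now holds, and the orbit attracts an open set of positive initial states. ∎

**Table 1. Main symbols**

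| Symbol | Meaning |
|---|---|
| $w$, $m+1$ | numbers of strategies and of age classes |
| $P_j$, $p$ | resident strategy and mutant strategy |
| $k^i,\mu^i,s_f^i,s_m^i$ | fertility, mating weight and survival at age $i$ |
| $g$, $R$ | recruitment probability and number of recruits |
| $u$, $v$ | compositions of mothers and fathers |
| $\bar P$, $e$ | primary sex ratio and its excess over $1/2$ |
| $Fu$, $Mu$ | maternal genes in daughters and in sons |
| $E$ | set of Fisher states |
| $\Phi$, $\Lambda_\Phi$ | pedigree map and its factor for a rare strategy |

## References

Argasinski K (2012) The dynamics of sex ratio evolution: dynamics of global population parameters. J Theor Biol 309:134–146.

Argasinski K (2013) The dynamics of sex ratio evolution: from the gene perspective to multilevel selection. PLoS ONE 8:e60405.

Argasinski K, Broom M (2021) Towards a replicator dynamics model of age structured populations. J Math Biol, doi:10.1007/s00285-021-01592-4; arXiv:1303.1432.

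Charnov EL (1982) The Theory of Sex Allocation. Princeton University Press.

Csiszár I, Tusnády G (1984) Information geometry and alternating minimization procedures. Statistics and Decisions, Suppl 1:205–237.

Eshel I, Feldman MW (1982) On evolutionary genetic stability of the sex ratio. Theor Popul Biol 21:430–439.

Fisher RA (1930) The Genetical Theory of Natural Selection. Clarendon Press.

Hamilton WD (1967) Extraordinary sex ratios. Science 156:477–488.

Karlin S, Lessard S (1986) Theoretical Studies on Sex Ratio Evolution. Princeton University Press.

Kerov S (1998) Interlacing measures. Amer Math Soc Transl Ser 2, 181:35–83.

Leigh EG (1970) Sex ratio and differential mortality between the sexes. Am Nat 104:205–210.

Lopez A (1961) Problems in Stable Population Theory. Office of Population Research, Princeton.

Seger J (1983) Partial bivoltinism may cause alternating sex-ratio biases that favour eusociality. Nature 301:59–62.

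Shaw RF, Mohler JD (1953) The selective significance of the sex ratio. Am Nat 87:337–342.

Vardi Y, Shepp LA, Kaufman L (1985) A statistical model for positron emission tomography. J Am Stat Assoc 80:8–20.

Werren JH, Charnov EL (1978) Facultative sex ratios and population dynamics. Nature 272:349–350.

Werren JH, Taylor PD (1984) The effects of population recruitment on sex ratio selection. Am Nat 124:143–148.
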